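# The Price of Client Memory in Federated Simultaneous Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated simultaneous training learns several models on one pool of clients. Methods such as FedAST let a client hold one model at a time, so a long computation for a large model hides that client's data from the smaller models. We determine the worst-case cost of this effect for smooth non-convex tasks on identical clients that can each hold $k$ models. Let $W$ be the time a fully busy pool needs to compute the SGD gradients of all tasks, and let $H$ be the ratio of data heterogeneity to the target gradient norm. We construct tasks on which every randomized first-order algorithm needs time $\Omega(k^{-3}H^{2/(3^k-1)}W)$. The construction requires gradient noise at least as large as the heterogeneity, a pool polynomially larger than the SGD batch size, high dimension, and geometrically separated model sizes. When there are enough tasks, a load-aware sampling algorithm matches this bound up to a factor $O(k^4)$. In this regime, the worst-case slowdown is of order $H$ with one model in memory, $H^{1/4}$ with two, and $H^{1/13}$ with three.

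## 1 INTRODUCTION

In federated learning (FL), a server trains a model from gradients that clients compute on their own data [McMahan et al., 2017]. The same devices often serve several learning tasks. Askin et al. [2024] propose FedAST, which trains these tasks simultaneously by sending requests to random clients and aggregating the replies asynchronously. Because memory is scarce, each client works through its requests one at a time. We ask:

> *How fast can any algorithm train many models on a shared pool if each client can hold only $k$ of them?*

**Linear Speedup in the Pool Size.** SGD needs order $\epsilon^{-4}$ stochastic gradients per task to reach gradient norm $\epsilon$. One task can exploit only a limited number of clients, but many tasks together can occupy the whole pool. One may therefore hope to finish in time $W$, the total computation divided by the number of clients.

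**Blocking by Large Models.** When model sizes differ widely, one gradient of a large model outlasts many rounds of a small one. During those rounds, the small model cannot reach any client whose memory is full. If the heterogeneity is $\sigma_g$, ignoring more than an $\epsilon/\sigma_g$ fraction of the clients can bias the gradient by more than $\epsilon$.

**Randomization and Spare Memory.** Two remedies suggest themselves. The server can place large models on secret random clients, hoping that the other clients remain representative. With $k\ge2$, it can also visit busy clients in rare bursts. A lower bound has to defeat both remedies using losses that are fixed before training starts.

**Our Contributions.** We define the setting in Section 2. Let $H=\sigma_g/\epsilon$ and $\alpha_k=2/(3^k-1)$.

- We give FedLAS, a load-aware sampling algorithm (Section 3). For arbitrary model sizes and small enough $\epsilon$, it finishes in time $O(k(D+H^{\alpha_k}W))$. Here $D$ is the time for the sequential steps of the longest task.
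- We prove a lower bound of $\Omega(k^{-3}H^{\alpha_k}W)$ for all randomized first-order algorithms (Section 4). It holds when the noise is at least $\sigma_g$, the pool and dimension are large, and model sizes are geometrically separated. With enough tasks, it is tight for every fixed $k$.
- The proof constructs a smooth loss that reads from the iterate which clients supplied its gradients, and then moves the useful data to other clients (Section 5).

**Related Work.** Bhuyan et al. [2022] and Askin et al. [2024] prove convergence of particular multi-model methods. Zhang et al. [2025] allow several models per client and analyze synchronous rounds for strongly convex losses. Lin et al. [2025] study assigning several models to a client experimentally. For a single task, Tyurin and Richtárik [2023] obtain optimal time complexities, Tyurin [2026] proves lower bounds under gradient similarity, and Alahyane et al. [2026] analyze client queues. We know of no published wall-clock lower bound that depends on how many models a client can hold.

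We borrow several ideas. Jobs with widely separated frequencies come from job-shop lower bounds [Feige and Scheideler, 2002; Mastrolilli and Svensson, 2011]. There each operation has a prescribed machine, whereas our server chooses its clients. Randomly rotated chains with noisy links are due to Carmon et al. [2020] and Arjevani et al. [2023]. Tracing and then discarding used data is the principle of interactive fingerprinting [Hardt and Ullman, 2014; Steinke and Ullman, 2015]. Our load recursion resembles that of balanced allocations [Azar et al., 1999]. FedLAS also uses stale gradients [Jhunjhunwala et al., 2022] and normalized steps [Cutkosky and Mehta, 2020].

## 2 PROBLEM FORMULATION

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

There are $N$ identical clients and $M$ tasks. Task $m$ starts at $0$ and has loss $f_m=\frac1N\sum_i f_{i,m}$, with $f_m(0)-\inf f_m\le\Delta_m$.

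A *request* asks one client for one stochastic gradient of one task, at any point the server chooses. A request for task $m$ needs $w_m$ units of processor time, where $w_1\ge\dots\ge w_M$. A client can hold at most $k$ started requests and shares its processor equally among them. A request thus takes between $w_m$ and $kw_m$ time. A cancelled request returns nothing, and its work is lost. Communication, queueing and server computation are free.

An algorithm *succeeds by time* $\mathcal T$ if it then outputs points $\hat x_m$ such that $\Pr(\|\nabla f_m(\hat x_m)\|\le\epsilon)\ge2/3$ for each $m$. FedAST fits this model with $k=1$, since a run of local steps is a sequence of requests.

Let $L$, $\sigma_l$ and $\sigma_g$ be the smoothness, noise and heterogeneity constants of Section 4. Put $\sigma^2=\sigma_l^2+\sigma_g^2$ and

$$K_m=\frac{L\Delta_m}{\epsilon^2},\qquad D=\max_m w_mK_m,\qquad W=\frac{\sigma^2}{N\epsilon^2}\sum_m w_mK_m .$$

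## 3 ALGORITHM DESCRIPTION

The intuition behind FedLAS is as follows. A set containing a fraction $u$ of the clients has weight $u$ in the global gradient. Estimating its contribution takes $u^2$ times the usual batch, and the estimate stays accurate $1/u$ times longer. Busy clients can therefore be sampled rarely.

**Parameters.** Let $\theta=1/200$, $\gamma=H^{-\alpha_k}$ and $\gamma_j=\gamma^{(3^j-1)/2}$. Then $\gamma_0=1$, $\gamma_{j+1}=\gamma\gamma_j^3$ and $\gamma_k=1/H$. Set

$$n_m=\Big\lceil\frac{W}{\theta^3\gamma w_mK_m}\Big\rceil,\qquad r_m=\frac{\sigma^2}{\theta^2\epsilon^2Nn_m},\qquad \eta_m=\frac{\theta\epsilon}{Ln_m}.$$

These satisfy $\sum_m r_m\le\theta\gamma$.

**Assignment of Requests.** Task $m$ runs consecutive rounds from time $0$. The round length is the least power of two that is at least $kw_m$, so rounds of different tasks are nested. We now drop the index $m$. The *load* $X_{i,t}$ is the number of requests that earlier tasks assigned to client $i$ in their rounds containing round $t$.

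**Aggregation at the Server.** In round $t$, for $0\le j<k$, let $I_j$ be the last $\lceil n/\gamma_j\rceil$ rounds, including $t$. Put $\beta_{i,0}=1$ and

$$\beta_{i,j+1}=\beta_{i,j}\frac{|\{s\in I_j:X_{i,s}>j\}|}{|I_j|},\qquad c_{i,s,j}=\frac{\beta_{i,j}\,\mathbf 1\{X_{i,s}\le j,\ U_{i,s}\le\gamma_j^2r\}}{N|I_j|\gamma_j^2r}.$$

The variables $U_{i,s}$ and gradients $g_{i,s}$ come from Algorithm 1. Summing over $j<k$, $s\in I_j$ and $i\in[N]$, define $\hat g_t=\sum c_{i,s,j}\,g_{i,s}$ and $Z_t=\sum c_{i,s,j}$.

> **Algorithm 1: FedLAS (one task)**
>
> 1. Start at $x_1=0$. Run $\lceil n/\gamma_{k-1}\rceil$ warm-up rounds and then $\lceil nK/\theta^2\rceil$ training rounds.
> 2. In every round $t$, draw independent uniform $U_{i,t}\in[0,1]$. Request a gradient $g_{i,t}$ at $x_t$ from each client with $X_{i,t}<k$ and $U_{i,t}\le\gamma_{X_{i,t}}^2r$.
> 3. In a training round with $Z_t\ge1/2$ and $\hat g_t\ne0$, set $x_{t+1}=x_t-\eta\hat g_t/\|\hat g_t\|$. Otherwise set $x_{t+1}=x_t$.
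> 4. Output $x_t$ for a uniformly random training round $t$.

## 4 CONVERGENCE ANALYSIS AND LOWER BOUND

We use the first three assumptions of Askin et al. [2024].

**Assumption 1 (Smoothness).** Every $\nabla f_{i,m}$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** Each answer uses fresh randomness, has mean $\nabla f_{i,m}(x)$, and has variance at most $\sigma_l^2$.

**Assumption 3 (Bounded Heterogeneity).** $\|\nabla f_{i,m}(x)-\nabla f_m(x)\|\le\sigma_g$ for all $i$, $m$ and $x$.

Let $\mathcal T_k$ be the infimum of the times by which, in every dimension, some algorithm succeeds on all instances with the given parameters.

**Theorem 1 (Convergence of FedLAS).** *Suppose Assumptions 1–3 hold and $K_m\ge H\ge1$ for all $m$. Then FedLAS succeeds by time $Ck(D+H^{\alpha_k}W)$.*

**Proof.** See Appendix A.

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ with the following property. Suppose that $\sigma_l\ge\sigma_g\ge C\epsilon$ and $N\ge H^{27}\sigma^2/\epsilon^2$. Let $K_m=Q^m$ and $w_m=Q^{-m}$, where $Q\ge Ck^2MN^3$. Then, under Assumptions 1–3,*

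$$\mathcal T_k\ge\frac{H^{\alpha_k}W}{Ck^3}.$$

**Proof.** See Appendix B. The proof only uses that a request takes at least $w_m$ time, so it also covers clients with $k$ separate processors.

**Corollary 1 (The price of memory).** *In the setting of Theorem 2, suppose also that $M\ge N\epsilon^2/\sigma^2$, so that $W\ge D$. Then*

$$c\,k^{-3}H^{2/(3^k-1)}\ \le\ \mathcal T_k/W\ \le\ C\,k\,H^{2/(3^k-1)}.$$

**Comparison with FedAST.** With one local step and tuned learning rates, the leading terms of the FedAST bound call for $O(K_m\sigma^2/\epsilon^2)$ updates for task $m$. Its wall-clock discussion assumes empty queues. If a constant fraction of the pool stayed busy, these two statements would suggest time $O(W)$. Theorem 2 shows that no buffer size, reallocation rule or client selection can guarantee this. With $k=1$, the worst-case time is of order

$$\frac{\sigma^2\sigma_g}{N\epsilon^{5}}\sum_m w_mL\Delta_m .$$

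The worst-case model sizes depend on $\epsilon$. The FedAST convergence theorem counts server rounds and is unaffected.

**Comparison with Single-Task Analyses.** For one task on identical workers, the time complexity of Tyurin and Richtárik [2023] is of order $D+W$, with $\sigma_l$ in place of $\sigma$. The factor $H^{\alpha_k}$ arises from sharing the pool.

**Impact of $k$ on Wall-clock Time.** Taking $k=\lceil\log_3(1+2\log_2H)\rceil$ gives $H^{\alpha_k}\le2$. For large $H$, the bound in Theorem 1 is then $O((D+W)\log\log H)$. Conversely, in the setting of Corollary 1, time $W(\log H)^{O(1)}$ requires $k\ge(1-o(1))\log_3\log H$.

## 5 THE HARD INSTANCE

This section outlines the construction. Appendix B gives the definitions and proofs.

**Signed Gradients.** The loss is a chain of hidden blocks. Client $i$ opens a block in a direction $e_0+e_i$, where $e_0$ is common to all clients and $e_i$ acts as a signature. Projection onto the cone of these directions preserves the span of every subset of them. The loss can therefore measure progress and read signatures without revealing the direction of an unqueried client.

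**Quotas.** Each client has a quota, which its signatures reduce. Later blocks can be opened only by clients whose quota remains. For each of $k+1$ chosen fractions $u$, this forces every set of $3uN$ clients to supply order $u^3$ times the usual batch per unit of progress. The only alternative is heavy oversampling. Quotas fall in sequential stages, so a single burst cannot discharge them.

**Cascading Load.** If a fraction $u$ of the clients hold $j$ larger models, the smaller tasks must keep visiting them. This creates clients that hold $j+1$ models. Each level cubes the fraction, and progress stalls once order $N/H$ clients are full.

## 6 CONCLUSION

For fixed $k$, in the regime of Corollary 1, the worst-case cost of holding $k$ models per client is $\Theta(H^{2/(3^k-1)})$. The lower bound uses a very large pool and a very wide range of model sizes. It limits general guarantees and does not predict slowdowns on typical workloads. We leave open the $O(k^4)$ gap, smaller pools, and the case $\sigma_l<\sigma_g$.

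---

## A PROOF OF THEOREM 1

**Time.** No client holds more than $k$ requests, so each request finishes within its round. Since $1/\gamma_{k-1}\le H\le K_m$, task $m$ runs at most $Cn_mK_m$ rounds. Each has length at most $2kw_m$, so the total is at most $Ck(W/\gamma+w_mK_m)$.

**Loads.** We claim that $\Pr(X_{i,t}\ge j)\le\theta^j\gamma_j$ for every task and every $j\le k$. This is clear for $j=0$. A load of at least $j+1$ requires an earlier task to have seen load $j$ and sampled the client. By induction, this has probability at most $\theta^j\gamma_j\cdot\gamma_j^2\sum_m r_m\le\theta^{j+1}\gamma_{j+1}$.

Fix a task and a training round $t$, and put $\bar\beta_j=\frac1N\sum_i\beta_{i,j}$. The claim gives $\mathbb E\bar\beta_j\le\theta^j\gamma_j$. The loads are independent of this task's own randomness.

**Estimation error.** Let $d_i=\nabla f_i-\nabla f$, which is $2L$-Lipschitz. Let $\bar c_{i,s,j}$ be the mean of $c_{i,s,j}$ given all loads. Then $e_t=\hat g_t-Z_t\nabla f(x_t)$ is the sum of the following four terms. We use $\|x_s-x_t\|\le2\theta\epsilon/(L\gamma_j)$ for $s\in I_j$.

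1. The term $\sum c_{i,s,j}(\nabla f(x_s)-\nabla f(x_t))$ has expected norm at most $\sum_j2\theta^{j+1}\epsilon\le4\theta\epsilon$.
2. The term $\sum\bar c_{i,s,j}(d_i(x_s)-d_i(x_t))$ likewise has expected norm at most $8\theta\epsilon$.
3. Consider $\sum[c_{i,s,j}(g_{i,s}-\nabla f(x_s))-\bar c_{i,s,j}d_i(x_s)]$. Given the loads, its part with index $j$ is a martingale sum. The second moment of this part is at most $\bar\beta_j\sigma^2/(N|I_j|\gamma_j^2r)\le\bar\beta_j\theta^2\epsilon^2/\gamma_j$. The whole term has expected norm at most $\sum_j\theta^{1+j/2}\epsilon\le2\theta\epsilon$.
4. The term $\sum\bar c_{i,s,j}d_i(x_t)$ telescopes to $\frac1N\sum_i(1-\beta_{i,k})d_i(x_t)$. Since $\sum_id_i=0$, its expected norm is at most $\sigma_g\mathbb E\bar\beta_k\le\theta\epsilon$.

Thus $\mathbb E\|e_t\|\le15\theta\epsilon$. Given the loads, the $j=0$ part of $Z_t$ has mean $1-\bar\beta_1$ and variance at most $1/(Nnr)\le\theta^2$. Markov's inequality gives $\Pr(Z_t<1/2)\le4\theta$.

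**Descent.** For $v\ne0$ and any $g$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Taking $v=\hat g_t/Z_t$ and using smoothness,

$$f(x_{t+1})\le f(x_t)-\eta\mathbf 1\{Z_t\ge\tfrac12\}\|\nabla f(x_t)\|+4\eta\|e_t\|+L\eta^2/2 .$$

This also holds when no step is taken. Summing over the training rounds gives $\mathbb E[\mathbf 1\{Z_t\ge\frac12\}\|\nabla f(x_t)\|]\le62\theta\epsilon$ for the output round. The failure probability is therefore at most $66\theta<1/3$. ∎

## B PROOF OF THEOREM 2

We define the instance in B.1 and state five lemmas in B.2. We deduce the theorem in B.3 and prove the lemmas in B.4.

### B.1 Notations and Definitions

**Parameters.** Let $c_0\le1/2$ be a small absolute constant. Let $\varrho$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $4\varrho^{-1/\alpha_k}\le c_0H$. Define

$$u_j=\tfrac14\varrho^{(3^j-1)/2},\quad h=\frac1{u_k},\quad b=\Big\lfloor\frac{c_0^2\sigma_l^2}{\epsilon^2}\Big\rfloor,\quad \nu=\frac1{6h^4},\quad R=\frac h{\nu^3},\quad T=R^2.$$

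Then $h\le c_0H$, and the hypotheses of the theorem give

$$u_{j+1}=16\varrho u_j^3,\qquad cH^{\alpha_k}\le1/\varrho\le h,\qquad b\ge h^2,\qquad N\ge bTh. \tag{1}$$

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Since $0\le\chi\le1$ and $\chi''$ is bounded, $\chi'^2\le C\min\{\chi,1-\chi\}$.

**Stages, gates and cycles.** A *gate of type* $j\in\{0,\dots,k\}$ has parameter $u=u_j$. For $a=\frac12,\frac14,\dots,u$ in turn, it has $N/(ua)$ *stages of density* $a$. A *cycle* consists of $(u_jh)^3$ gates of each type $j$. A *track* is a sequence of $n$ cycles, where $n$ depends on the task.

**Tags and labels.** A *tag* $q\in\mathbb R^N$ records the remaining quotas. Let $A_q=\{i:q_i>0\}$. The first stage of a gate has the single input tag $\mathbf 1$. The input tags of any other stage are the output tags of the preceding stage.

A *label* is either blank or a pair $(q,i)$, where $q$ is an input tag and $i\in A_q\cup\{*\}$. Consider a list of $T$ labels whose set $J$ of non-blank positions has $|J|\ge T/2$. It produces the output tag

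$$\frac1{|J|}\sum_{t\in J}\big(q_t-ua^2e_{i_t}\big), \tag{2}$$

where $i_t=*$ is read as $\min A_{q_t}$. Other lists produce nothing.

By induction, all tags lie in $[-u,1]^N$. Their coordinate sum falls from $2aN$ to $aN$ during the stages of density $a$. Hence the input tags of these stages have $|A_q|\ge aN$, and the final tags of a gate have sum $uN$.

**Blocks and keys.** Stage $s$ has $T$ *layers* $y_{s,1},\dots,y_{s,T}$, of scale $\ell=1/u$, and one *latch* $\xi_s$, of scale $\ell=h$. These blocks are mutually orthogonal.

- A layer has one orthogonal component $y_q$ for each input tag. It is spanned by the *keys* $v_{q,i}=e_{q,0}+e_{q,i}$, $i\in A_q$, where the vectors $e_{q,\cdot}$ are orthonormal.
- A latch has one orthonormal key for each output tag.

The support of a vector is the set of keys with nonzero coefficient. Every coefficient is at most the vector's norm in absolute value. Within one tag component, $\mu(\cdot)$ denotes the sum of the coefficients, and $|\mu(y_q)|\le\|y_q\|$.

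For a block $y$, let $y^+$ be its projection onto the cone generated by its keys. The projection acts on each tag separately. By Moreau's decomposition, $y^+\perp y-y^+$. The convex functions $\frac12\|y^+\|^2$ and $\frac12\|y-y^+\|^2$ have the $1$-Lipschitz gradients $y^+$ and $y-y^+$.

**Reading a layer.** With $\zeta_q=\|y_q^+\|$, define

$$\lambda_{q,i}=\big(\langle y,v_{q,i}\rangle-(1+\nu)\zeta_q\big)_+^2,\qquad \lambda_{q,*}=\zeta_q^2\,\chi\Big(\frac{3\sum_{i\in A_q}\lambda_{q,i}}{\nu^2\zeta_q^2}\Big),$$

with $\lambda_{q,*}=0$ when $\zeta_q=0$. The layer's random label is blank with probability $\chi(\|y^+\|/R)$. Otherwise it is drawn with probability proportional to $\lambda$.

Let $P_q$ be the probability that independent labels of the $T$ layers of stage $s$ produce the output tag $q$. For an input tag $q$, let $p_q=\xi_{s-1,q}^2/\|\xi_{s-1}\|^2$. In the first stage of a gate, let $p_{\mathbf 1}=1$ instead.

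**Selectors.** For a sequence of blocks $y_1,y_2,\dots$ of scale $\ell$, put $z_t=\|y_t^+\|/\ell$. The selector of block $t$ is

$$\chi(2z_t)\,\chi\Big(3\sum_{t'<t}\chi(z_{t'})^2\Big).$$

If it is positive, then $z_t<3/2$ and all earlier $z_{t'}>2$. So at most one selector of the sequence is positive. Let $\Gamma_s$ be the selectors of a track's latches, and $\Gamma_{s,t}$ those of the layers of stage $s$. Layer $(s,t)$ is *active* if $\Gamma_s\Gamma_{s,t}>0$.

**The loss on a track.** Let $\varphi(z,p)=p\tanh(z/\sqrt p)$, with $\varphi(z,0)=0$. Let $\psi_\ell(0)=0$ and

$$\psi_\ell'(z)=\min\{z,1,(4\ell-z)_+\}+R^{-1}\min\{z,1,(4R-z)_+\}.$$

Define a common term and two kinds of *seeds*:

$$G=\sum_{\text{blocks }y}\Big(\tfrac12\|y-y^+\|^2-\psi_\ell(\|y^+\|)\Big),\qquad S_s=h\,\Gamma_s\sum_q\varphi(\xi_{s,q}/h,P_q),$$

$$S_{s,t,i}=\ell\,\Gamma_s\Gamma_{s,t}\sum_{q:\,i\in A_q}\frac N{|A_q|}\,\varphi\big(\langle y_{s,t},v_{q,i}\rangle/\ell,\ p_q\big).$$

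A seed is zero where its selector is zero. For a small absolute constant $c_*$, fixed in the proof of Lemma 3, put

$$F_i=G-c_*\sum_sS_s-c_*\sum_{s,t}S_{s,t,i},\qquad F=\frac1N\sum_iF_i.$$

**The loss of a task and its oracle.** A task has $b$ orthogonal tracks $y^1,\dots,y^b$, which together form a space $E$. Let $\Phi_i(y)=\frac1b\sum_rF_i(\sqrt b\,y^r)$ and $\Phi=\frac1N\sum_i\Phi_i$.

The oracle $g_i(y)$ equals $\nabla\Phi_i(y)$ except for the layer seeds. If a track has an active layer of density $a$, its layer-seed gradient is kept with probability $\pi_a=1/(a^2b)\le1$ and divided by $\pi_a$. Otherwise that gradient is dropped. Keeping it is called a *hit* on that layer, of *worth* $a^2$.

The hits are correlated as follows. Draw $\omega$ uniformly from $[0,1)$. Among the $b_a$ tracks with active density $a$, hit the $r$-th if $[(r-1)\pi_a,r\pi_a)$ meets $\omega+\mathbb Z$. Then

$$\text{the total worth of one request is at most }\sum_a(b_a\pi_a+1)a^2\le2. \tag{3}$$

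### B.2 Intermediate Lemmas

**Lemma 1.** *Fix one tag component $y$ of a layer and drop the tag. Write $y^+=\sum_ic_iv_i$ and $\zeta=\|y^+\|$.*

*(a) $\operatorname{supp}y^+\subseteq\operatorname{supp}y$ and $\mu(y-y^+)\le0$.*

*(b) If $\lambda_i>0$ for a client $i$, then $c_i>\nu\zeta$ and $\lambda_i\le\zeta^2$. At most $1/\nu$ clients have $\lambda_i>0$.*

*(c) If $\lambda_*>0$, then $|\operatorname{supp}y|>h^4$.*

*(d) $\lambda_*+\sum_i\lambda_i\ge\frac23\nu^2\zeta^2$.*

Below, dots denote derivatives along an arbitrary unit-speed line. Bounds on second derivatives hold almost everywhere on that line. For nonnegative weights $p$, let $\mathcal I(p)=\sum_q(\dot p_q^2/p_q+|\ddot p_q|)$, with $0/0=0$.

**Lemma 2.** *The weights $P$ have locally Lipschitz gradients and satisfy $\mathcal I(P)\le C/h^2$. The same holds for $p$ on a neighborhood of the closure of $\{\Gamma_s>0\}$.*

**Lemma 3.** *The track loss has the following properties.*

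*(a) Each $F_i$ is $C$-smooth, and $\|\nabla S_{s,t,i}\|\le C/a\le Ch$ in a stage of density $a$. Moreover $F(0)-\inf F\le CkNTh^3n$, and $\langle\nabla F(y),y\rangle$ is bounded below.*

*(b) If the last latch is zero, then $\|\nabla F\|\ge c_*/4$.*

*(c) The gradient of a term of $F_i$ can contain keys outside $\operatorname{supp}y$ in only two ways. The seed $S_s$ can contribute key $q$ of latch $s$, if $\Gamma_sP_q>0$. The seed $S_{s,t,i}$ can contribute $v_{q,i}$ in layer $(s,t)$, if that layer is active and $p_q>0$.*

The next lemma reduces arbitrary algorithms to ones that use only the keys they have received.

**Lemma 4.** *For each deadline $\mathcal T$, there are a dimension $d$ and a random instance in $\mathbb R^d$ for each task, with smoothness $C$, heterogeneity $Ch$, variance $Cb$, and gap at most that of $F$. For every algorithm, the following holds with probability at least $0.9$.*

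*Each answered request and each output has an associated point $\hat y\in E$. Declare the keys in the support of $g_i(\hat y)$ known when the answer arrives.*

*(a) The support of $\hat y$ was known when the request started or the output was made.*

*(b) If the last latch of an output's $\hat y$ is zero on at least half the tracks, the gradient at that output has norm at least $c_*/32$.*

The *interval* of an answered request of task $m$ is the half-open period of length $w_m$ just before its answer. At most $k$ intervals overlap on a client.

On a given track, a gate *ends* when a key of its last latch first becomes known. Its *span* runs from the end of the preceding gate, or from time $0$, to its own end. Spans of cycles are defined in the same way.

For a client set $B$, let $\omega_r^B(\tau)$ be the total worth of the hits on track $r$ by requests on $B$ whose intervals contain time $\tau$. Write $\omega_r=\omega_r^{[N]}$.

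**Lemma 5.** *On the event of Lemma 4, suppose a gate with parameter $u$ ends on track $r$ of task $m$. Then every client set $B$ with $|B|\ge3uN$ satisfies*

$$\frac{NTw_m}2\le\int_{\rm span}\Big(\min\{T,\omega_r^B(\tau)\}+\frac{\omega_r(\tau)}{h^4}\Big)d\tau .$$

**Remark.** The truncation at $T$ is what rules out bursts.

### B.3 Proof of the Main Statement

**Scaling.** Let $C_1$ be the smoothness constant in Lemma 4, and let $\kappa=64\epsilon/c_*$. Replace each local loss $f$ by $x\mapsto\frac{C_1\kappa^2}Lf\big(\frac{Lx}{C_1\kappa}\big)$. The new loss is $L$-smooth, and gradients are multiplied by $\kappa$. For small $c_0$, Assumptions 2 and 3 hold.

By Lemma 3(a), the gap is at most $\Delta_m$ if the tracks of task $m$ have $n_m=\lfloor cK_m/(kNTh^3)\rfloor$ cycles. By (1), $Th^3\le N$, so $n_m\ge cK_m/(kN^2)$.

Take the deadline

$$\mathcal T=\frac{c_1Mb}{k^3\varrho N}$$

for a small absolute constant $c_1$. By (1), $cH^{\alpha_k}W/k^3\le\mathcal T\le M$.

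We work on the event of Lemma 4. Call a task *finished* if its last gate has ended by time $\mathcal T$ on at least $b/2$ tracks. The output of an unfinished task has gradient norm at least $2\epsilon$. We show that at most $M/2$ tasks finish.

**Levels.** Let $B_{m,j}(\tau)$ be the set of clients on which at least $j$ intervals of tasks $1,\dots,m-1$ contain $\tau$. The *level* $j_m(\tau)$ is the largest $j\le k$ with $|B_{m,j}(\tau)|\ge3u_jN$. The value $j=0$ always qualifies.

Let $Y_m(\tau)$ count the intervals of task $m$ that contain $\tau$. Let $X_m(\tau)$ count those among them that lie on clients in $B_{m,j_m(\tau)}(\tau)$.

**The cost of finishing a task.** Call a cycle of task $m$ *quiet* if no interval of an earlier task has an endpoint in the interior of its span. For $m>1$, there are at most $2kN\mathcal T/w_{m-1}\le n_m/2$ such endpoints, by the choice of $Q$. So every completed track has at least $n_m/2$ quiet cycles.

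During a quiet cycle, the level $j$ and the set $B=B_{m,j}$ are constant. Apply Lemma 5 to the cycle's $(u_jh)^3$ gates of type $j$, and divide by $u_j^3\ge h^{-3}$:

$$\frac{NTh^3w_m}2\le\int_{\rm cycle}\Big(u_j^{-3}\min\{T,\omega_r^B\}+\frac{\omega_r}h\Big)d\tau .$$

Sum over quiet cycles and completed tracks, and use (3) and $w_mK_m=1$. Every finished task satisfies

$$\frac{cb}k\le\frac{bn_mNTh^3w_m}8\le\int_0^{\mathcal T}\Big(u_{j_m}^{-3}\min\{bT,2X_m\}+\frac{2Y_m}h\Big)d\tau . \tag{4}$$

**The capacity of the pool.** Fix a time $\tau$. A task at level $k$ has $X_m=0$, because the clients in $B_{m,k}$ are full.

For $j<k$, let $m^*$ be the last task at level $j$, if there is one. Take an earlier task $m$ at level $j$ and an interval counted in $X_m$. Its client carries at least $j+1$ intervals of tasks before $m^*$, so it lies in $B_{m^*,j+1}$. That set has fewer than $3u_{j+1}N$ clients. Using (1),

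$$\sum_{m:\,j_m=j}u_j^{-3}\min\{bT,2X_m\}\le u_j^{-3}\big(6ku_{j+1}N+bT\big)\le112\,k\varrho N .$$

Also, $\sum_m2Y_m/h\le2k\varrho N$. The integrands in (4) therefore sum to at most $Ck^2\varrho N$.

It follows that at most $Ck^3\varrho N\mathcal T/b=Cc_1M$ tasks finish. For small $c_1$, this is at most $M/2$. Some task therefore fails with probability at least $0.45$ on the random instance, and hence on some fixed instance. Thus $\mathcal T_k\ge\mathcal T$. ∎

### B.4 Proofs of Intermediate Lemmas

*Proof of Lemma 1.* (a) Let $S=\operatorname{supp}y$, which we may assume is nonempty. Let $z$ be the projection of $y$ onto the cone of $\{v_i:i\in S\}$, and write $y-z=\sum_{i\in S}d_iv_i$. For $i\in S$,

$$\langle y-z,v_i\rangle=\mu(y-z)+d_i\le0 .$$

Summing over $S$ gives $(|S|+1)\mu(y-z)\le0$. For $i\notin S$, we then have $\langle y-z,v_i\rangle=\mu(y-z)\le0$. Since also $z\perp y-z$, we conclude that $z=y^+$.

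(b) We have $\langle y,v_i\rangle\le\langle y^+,v_i\rangle=\mu(y^+)+c_i$ and $\sum_ic_i=\mu(y^+)\le\zeta$. All three claims follow.

(c) Suppose $\zeta>0$ and $|S|\le h^4$. Then

$$\zeta^2=\mu(y^+)^2+\sum_ic_i^2\ge(1+h^{-4})\mu(y^+)^2,\qquad \zeta^2=\langle y,y^+\rangle\le\mu(y^+)\max_i\langle y,v_i\rangle .$$

So the maximum is at least $\zeta\sqrt{1+h^{-4}}\ge(1+2\nu)\zeta$. Some $\lambda_i$ is then at least $\nu^2\zeta^2$, which gives $\lambda_*=0$.

(d) If $\sum_i\lambda_i<\frac23\nu^2\zeta^2$, then $\lambda_*=\zeta^2$. ∎

*Proof of Lemma 2.* We use three rules.

1. Merging or deleting outcomes does not increase $\mathcal I$, by Cauchy–Schwarz.
2. If $Z=\sum\lambda>0$, then $\mathcal I(\lambda/Z)\le C\mathcal I(\lambda)/Z$. This follows from the quotient rule and $\sum|\dot\lambda|\le\sqrt{Z\mathcal I(\lambda)}$.
3. A product of distributions satisfies $\mathcal I(\bigotimes_tp^t)\le3\sum_t\mathcal I(p^t)$.

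For rule 3, the scores $s_t=\dot p^t/p^t$ are independent and centered, so the first-derivative parts add. The second-derivative part is at most $\sum_t\|\ddot p^t\|_1+\mathbb E|(\sum_ts_t)^2-\sum_ts_t^2|$. The last expectation is at most $2\sum_t\mathbb Es_t^2$.

When $p$ is not constant, the closure of $\{\Gamma_s>0\}$ lies in $\{\|\xi_{s-1}\|\ge2h\}$. Rule 2, applied to the weights $\xi_{s-1,q}^2$, proves the claim for $p$.

For $P$, fix a layer and a tag, and let $v=\|\dot y_q\|$. Where $\zeta>0$, Moreau's decomposition gives

$$|\dot\zeta|\le v,\qquad|\ddot\zeta|\le v^2/\zeta . \tag{5}$$

By Lemma 1(b), the weights $\lambda_{q,i}$ together have $\mathcal I\le Cv^2/\nu$.

Let $\vartheta$ be the argument of $\chi$ in $\lambda_{q,*}$. Where $\vartheta\le3$, the last bound gives $|\dot\vartheta|\le C\nu^{-3/2}v/\zeta$ and $|\ddot\vartheta|\le C\nu^{-3}v^2/\zeta^2$. Using $\chi'^2\le C\chi$, we get $\mathcal I(\lambda_{q,*})\le C\nu^{-3}v^2$. All these weights and their gradients tend to zero with $\zeta$, so the gradients stay Lipschitz across $\{\zeta=0\}$.

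Now sum over tags and use Lemma 1(d) and rule 2. Where $\|y^+\|\ge R$, the normalized weights have

$$\mathcal I\le C\nu^{-5}\|\dot y\|^2/R^2\le C\|\dot y\|^2/h^2 .$$

The coin that decides whether the label is blank has $\mathcal I\le C\|\dot y\|^2/R^2$. Where $\|y^+\|<2R$, the label is surely blank. By rules 1 and 3, the label distribution has $\mathcal I\le C\|\dot y\|^2/h^2$ everywhere. Applying the same rules to the $T$ orthogonal layers gives $\mathcal I(P)\le C/h^2$. ∎

*Proof of Lemma 3.* (a) Inequality (5) also holds for the norm $\|y^+\|$ of a whole block. Since $|\psi_\ell''|\le2$ and $\psi_\ell'(z)\le2z$, the separable function $G$ is $C$-smooth.

Consider a selector of scale $\ell$, and let $V=\sum_{t'<t}\chi(z_{t'})^2$. We have $|\dot V|\le C\sqrt V/\ell$ and $|\ddot V|\le C/\ell^2$. The selector vanishes unless $V\le1$. Its first two derivatives are therefore at most $C/\ell$ and $C/\ell^2$.

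Direct differentiation gives

$$|\varphi|\le p,\quad|\varphi_z|\le\sqrt p,\quad|\varphi_p|+|\varphi_{zz}|\le C,\quad|\varphi_{zp}|\le C/\sqrt p,\quad|\varphi_{pp}|\le C/p .$$

So, for $z$ affine along the line,

$$|\dot\varphi|\le\sqrt p\,|\dot z|+C|\dot p|,\qquad|\ddot\varphi|\le C\big(\dot z^2+\dot p^2/p+|\ddot p|\big).$$

These bounds extend across $p=0$: replace $p$ by $p+\delta$ and let $\delta\downarrow0$. At $p=0$, the composed function has zero gradient.

Combine these bounds with Lemma 2 and $N/|A_q|\le1/a\le\ell\le h$. We obtain

$$|\dot S_{s,t,i}|\le C/a,\qquad|\ddot S_{s,t,i}|\le\frac C{a\ell}\le C,\qquad|\dot S_s|+|\ddot S_s|\le C .$$

At each point, at most one seed of each kind in $F_i$ has a positive selector. Hence $F_i$ is $C$-smooth. The factors $N\mathbf 1\{i\in A_q\}/|A_q|$ average to one over $i$, so the same calculation gives

$$\|\nabla F-\nabla G\|\le Cc_* . \tag{6}$$

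For the gap, note that $F(0)=0$, that $\psi_\ell\le5\ell$, and that the averaged seeds total at most $2h$ in absolute value. A gate has at most $2N/u^2$ stages, each contributing at most $10T/u$. A cycle thus contributes at most $20(k+1)NTh^3$.

Finally, differentiate $F(\beta y)$ at $\beta=1$. The quadratic terms contribute a nonnegative amount. The other contributions are bounded, for the following reasons. The functions $z\psi_\ell'(z)$, $z\chi'(z)$, $z\varphi_z$ and $\varphi_p$ are bounded. The weights $p$ and the normalized weights $\lambda$ are invariant under scaling.

(b) Suppose $\|\nabla F\|<c_*/4$. By (6), we can fix $c_*$ so that this implies $\|\nabla G\|\le1/2$. That is,

$$\sum_{\rm blocks}\big(\|y-y^+\|^2+\psi_\ell'(\|y^+\|)^2\big)\le\tfrac14 .$$

Each block is therefore either *closed*, meaning $\|y\|\le1/2$, or *open*, meaning $\|y^+\|\ge3\ell$. An open block with $\|y^+\|<3R$ has $\psi_\ell'\ge1/R$. So there are at most $T/4$ such blocks.

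Let $s$ be the first stage whose latch is closed. Near our point, $\Gamma_s=1$. We choose a block $y$ and a probability vector $\pi$ as follows.

- If stage $s$ has a closed layer, let $y$ be the first one and let $\pi=p$. Its selector is locally $1$, and its label is locally blank.
- Otherwise, let $y=\xi_s$ and $\pi=P$. At least $3T/4$ labels are surely non-blank, so $\sum_qP_q=1$.

In both cases, only $G$ and the block's own seed depend locally on $y$. Apply the functional $v\mapsto\sum_q\sqrt{\pi_q}\,\mu(v_q)$, which has norm at most one, to $-\nabla_yF$.

The contribution of $G$ is nonnegative. For a layer this follows from Lemma 1(a), and for a latch it is immediate. Through the seed, tag $q$ contributes $c_*\pi_q$ times an average of values of $\tanh'$. If $\|y_q\|\le\sqrt{\pi_q}$, the arguments of $\tanh'$ lie in $[-1,1]$. Since $\|y\|^2\le1/4$, such tags carry $\pi$-mass at least $3/4$. Hence $\|\nabla F\|\ge\frac34c_*\tanh'(1)>c_*/4$, a contradiction.

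(c) The listed keys arise from differentiating the first argument of $\varphi$. Every other derivative is a combination of tag components $y_q$, their projections $y_q^+$, and keys $v_{q,i}$ with $\lambda_{q,i}>0$. By Lemma 1(a) and (b), these are supported in $\operatorname{supp}y$. ∎

*Proof of Lemma 4.* By Lemma 3(a), the functions $\Phi_i$ are $C$-smooth and have heterogeneity $Ch$. Since the tracks are orthogonal, $g_i$ has variance at most $\sum_rC/(ba_r^2\pi_{a_r})\le Cb$, where $a_r$ is the active density on track $r$. We choose $\bar R$ large, then $\delta$ small, then $d$ large.

**The losses.** Fix a smooth function $\varsigma$ with $0\le\varsigma'\le1$ that is the identity on $[0,2]$ and constant on $[3,\infty)$. Let $\rho(x)=\bar R\,\varsigma(\|x\|/\bar R)\,x/\|x\|$. Then $\|\rho\|\le3\bar R$, $\|\mathrm D\rho\|\le1$ and $\|\mathrm D^2\rho\|\le C/\bar R$.

For each task independently, draw a uniformly random isometry $U:E\to\mathbb R^d$ and set

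$$f_i(x)=\Phi_i(y)+\tfrac12(\|x\|-\bar R)_+^2,\qquad y=U^\top\rho(x).$$

For large $\bar R$, we have $\|\nabla\Phi_i(y)\|\le C\bar R$, so $f_i$ is $C$-smooth. Neither the heterogeneity nor the gap increases.

**The oracle.** Obtain $\hat y$ from $y$ by rounding each key coefficient toward zero to a multiple of $\delta$. Then $\|y-\hat y\|\le2\delta\dim E$, and $\hat y$ lies in a finite set that does not depend on $d$. With an independent $\beta\sim\mathrm{Bernoulli}(\delta)$, answer

$$\mathrm D\rho(x)^\top U\Big[g_i(\hat y)+\frac\beta\delta\big(\nabla\Phi_i(y)-\nabla\Phi_i(\hat y)\big)\Big]+\nabla\tfrac12(\|x\|-\bar R)_+^2 .$$

This answer is unbiased. For small $\delta$, the correction adds at most $1$ to the variance. At most $kN\mathcal T/w_M$ answers arrive by the deadline. So for small $\delta$, all of them have $\beta=0$ with probability at least $0.95$.

**Claim (a).** Fix one task and all randomness except its $U$, with every $\beta=0$. The server learns nothing between consecutive answers. Of the requests it starts in such a period, at most $kN$ remain uncancelled at the end of the period. Call their query points, and the output, *relevant*. The number of relevant points is bounded independently of $d$.

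Fix a sequence of possible values of $\hat y$, one for each answer to this task. Consider the artificial run whose answers use these values. At any moment, this run is determined by the restriction of $U$ to the span $V$ of the known keys. That restriction also determines the next set of known keys.

By rotational invariance, given the run so far and $U|_V$, the restriction of $U$ to $V^\perp$ is a uniform isometry into $(UV)^\perp$. A relevant point $x$ chosen at that moment therefore satisfies

$$\mathbb E\operatorname{dist}\big(U^\top\rho(x),V\big)^2\le\frac{9\bar R^2\dim E}{d-\dim E}.$$

Apply Markov's inequality and a union bound over tasks, sequences and relevant points. For large $d$, all these distances are below $\delta$ with probability at least $0.95$. The true run is one of the artificial runs. In it, the coefficients of all unknown keys are thus rounded to zero.

**Claim (b).** By Lemma 3(b), $\|\nabla\Phi(\hat y)\|\ge c_*/(4\sqrt2)$. So $\|\nabla\Phi(y)\|\ge c_*/8$ for small $\delta$.

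If $\|x\|\le\bar R+c_*/16$, then $\rho$ is locally the identity and $\|\nabla f(x)\|\ge c_*/16$. Otherwise, let $-C'$ be the lower bound on $\langle\nabla\Phi(y),y\rangle$ given by Lemma 3(a). The radial derivative of $f$ is at least $c_*/16-C'/\bar R$, which is at least $c_*/32$ for large $\bar R$. ∎

*Proof of Lemma 5.* By Lemmas 3(c) and 4(a), a key of stage $s$ first becomes known through a request with $\Gamma_s>0$. When that request started, every earlier latch had a known key. In particular, gates end in order.

**Tracing a final tag backwards.** Start from a key $\bar q$ of the gate's last latch that became known when the gate ended. We select one hit in each stage, moving backwards at random.

Given a known key $q$ of latch $s$, consider the request that first revealed it. There $P_q>0$, so some list of labels with positive probability produces $q$. Fix one such list and choose one of its non-blank positions uniformly. Let $(q',i)$ be the label at that position.

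- If $i$ is a client, Lemma 1(a) and (b) show that $v_{q',i}$ was already known in that layer. Select the hit that first revealed it and call this hit *named*. By Lemma 3(c), it was made by client $i$.
- If $i=*$, Lemma 1(c) shows that more than $h^4$ keys with tag $q'$ were already known in that layer. They were first revealed by distinct hits. Select one of these uniformly and call it *anonymous*.

Unless $s$ is the gate's first stage, the selected hit had $p_{q'}>0$. So key $q'$ of latch $s-1$ was known when the hit's request started. We continue from that key.

The intervals of the selected hits are disjoint and lie in the span. Any given hit is selected as named with probability at most $2/T$, and as anonymous with probability at most $2/(Th^4)$.

**Counting the quota of $B$.** Iterating (2) gives $\mathbf 1-\bar q=u\,\mathbb E\sum_sa_s^2e_{i_s}$, where $a_s$ is the density of stage $s$ and $i_s$ is the client that (2) assigns to the chosen label. The tag $\bar q$ has sum $uN$ and entries at least $-u$. Hence $\sum_{i\in B}(1-\bar q_i)\ge3uN-2uN=uN$, and so

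$$N\le\mathbb E[\text{worth of the named hits on }B]+\mathbb E[\text{worth of the anonymous hits}].$$

Every interval has length $w_m$. So $w_m$ times the right side is the integral, over $\tau$ in the span, of the same expectations restricted to hits whose intervals contain $\tau$.

At most one selected interval contains $\tau$, and each worth is at most $1$. The first restricted expectation is therefore at most $\min\{1,2\omega_r^B(\tau)/T\}$. The second is at most $2\omega_r(\tau)/(Th^4)$. Multiplying by $T/2$ proves the lemma. ∎
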